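\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage{nicefrac}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Left}{\mathit{Left}}
\newcommand{\Right}{\mathit{Right}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\charge}{charge}
\DeclareMathOperator{\gain}{gain}

\title{Explainable $k$-means: Share a center when it pays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{bi-criteria} theorem of Makarychev and Shan (STOC 2022) for explainable $k$-means clustering. Their theorem turns any $k$ centers into a threshold decision tree with $(1+\delta)k$ leaves in expectation, and loses a factor of $O(\nicefrac{1}{\delta}\cdot\log^2 k\log\log k)$ in the expected cost.

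Our algorithm sends a center to both sides of a cut whenever the cut would separate it from too many of its points. With this rule, one potential function bounds both the number of leaves and the cost. The proof also gives a stronger result. The tree always has at most $(1+\delta)k$ leaves, and the loss is $O(\nicefrac{1}{\delta}\cdot\log^2 k)$, which matches the lower bound of Makarychev and Shan.
\end{abstract}

\section{Introduction}

This paper is about the trade-off between the size and the cost of an explainable $k$-means clustering. The $k$-means cost of a finite data set $X$ in $\bbR^d$ with respect to a set $C$ of $k$ centers is
$$\cost(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_2^2 .$$
Which center is nearest to a point may depend on all $d$ features, so the clusters can be difficult to describe. For this reason, \citet*{DFMR20} suggested clustering with a \emph{threshold decision tree}. Each internal node of such a tree compares one coordinate with a threshold, and each leaf carries a center. If $\calT(x)$ is the center at the leaf that $x$ reaches, then the cost of the tree $\calT$ is
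$$\cost(X,\calT)=\sum_{x\in X}\|x-\calT(x)\|_2^2 .$$

With exactly $k$ leaves, the best achievable ratio $\cost(X,\calT)/\cost(X,C)$ is $\tilde\Theta(k)$ in the worst case. \citet{MS22} showed that a few additional leaves reduce it exponentially. Their main theorem (Theorem~1.1 in their paper) gives a polynomial-time randomized algorithm that takes $X$, $C$, and $\delta\in(0,1)$. It returns a tree labeled with centers from $C$, with at most $(1+\delta)k$ leaves in expectation and expected cost $O(\nicefrac{1}{\delta}\cdot\log^2k\log\log k)\cdot\cost(X,C)$.

\subsection{Our Results}

We give a simple, self-contained proof of the following stronger statement.

\begin{theorem}\label{thm:main}
Given a data set $X$, a set $C$ of $k\geq2$ centers, and $\delta\in(0,1)$, one can construct in polynomial time a threshold decision tree $\calT$ with at most $(1+\delta)k$ leaves, each labeled with a center from $C$, such that
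$$\cost(X,\calT)\leq O(\nicefrac{1}{\delta}\cdot\log^2k)\cdot\cost(X,C).$$
\end{theorem}

We describe a randomized algorithm that always meets both bounds and runs in expected polynomial time. A remark in Section~\ref{sec:potential} makes it deterministic.

The ratio in Theorem~\ref{thm:main} is optimal up to a constant factor for $k>500$ and $\ln^3k/\sqrt k<\delta<1/100$. In this range, \citet[Theorem~1.2]{MS22} construct instances on which every tree with $(1+\delta)k$ leaves costs $\Omega(\nicefrac{1}{\delta}\cdot\log^2k)$ times the optimal $k$-means cost.

Most of the work in the original proof goes into following a point \emph{after} it loses its center. The point moves to a fallback center, which depends on the cut and can be lost in turn. This leads to a recurrence that bounds the approximation factor in terms of itself, and to stopping times that control the decay of the diameter. The number of leaves needs a second recurrence.

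We use none of these steps. When a point loses its center, we pay the squared diameter of the current set of centers and never consider the point again. We can afford this because of a different rule for sharing a center between the children of a node. Makarychev and Shan share the centers that lie in a strip around the cut. We share a center when the payment for its points would reach the price of a new copy. The analysis then consists of one integral estimate (Lemma~\ref{lem:scales}) and one potential inequality (Lemma~\ref{lem:step}).

Our rule reads the data set, which is part of the input in both theorems. The algorithm of Makarychev and Shan has the additional feature that it does not look at $X$, so their bound holds in expectation for each point of $\bbR^d$. We do not claim this feature for our algorithm.

\subsection{Related Work}

For trees with $k$ leaves, \citet{DFMR20} obtained the ratios $O(k^2)$ for $k$-means and $O(k)$ for $k$-medians. Better bounds, some of them for low dimensions, were found by \citet{LM21}, \citet{MS21}, \citet*{GJPS21}, \citet*{EMN22}, and \citet{CH22}. \citet*{GPSY23} brought the ratio for $k$-means down to $O(k\log\log k)$, against the lower bound $\Omega(k)$ of \citet{GJPS21}. The tight ratio $O(\log k)$ for $k$-medians is due to \citet{GPSY23} and \citet{MS23}. \citet{Kul26} reports private and deterministic variants. Trees with more than $k$ leaves were proposed by \citet*{FMR20}, whose greedy algorithm uses the data and may give several leaves the same center. We know of no earlier simplification or improvement of the bi-criteria theorem.

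Several of our ingredients come from these papers. Sharing centers between children is the key idea of \citet{MS22}. Our distribution of cuts is that of \citet{MS21,MS22}, with a weighted centroid in place of their median. Like them, we measure progress by the separation of pairs of centers whose distance is comparable to the diameter. Paying the squared diameter for a separated point goes back to \citet{DFMR20}, and weighing the cost of a cut against its balance appears in \citet{EMN22}. Neglecting polynomially small quantities, so that only logarithmically many scales matter, is a standard device; versions of it are used by \citet{GJPS21} and \citet{MS21}.

\section{Preliminaries}\label{sec:prelim}

Assign every data point to a nearest center. Let $X_c$ be the cluster of $c\in C$, and let $w_c=\sum_{x\in X_c}\|x-c\|_2^2$ be its cost. Put
$$\eps=\frac{\delta}{3000\lceil\ln k\rceil}.$$
We do not optimize constants. If $\cost(X,C)=0$, then any tree with $k$ leaves that separates the centers has cost zero. Otherwise, we scale the instance by a power of two so that
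\begin{equation}\label{eq:normalize}
\eps^2k/4<\cost(X,C)\leq\eps^2k .
\end{equation}
The \emph{price} of a center $c$ is $\lambda_c=1+w_c/\eps^2$. For $S\subseteq C$, let $\lambda(S)=\sum_{c\in S}\lambda_c$. Then
\begin{equation}\label{eq:prices}
\lambda_c\geq1,\qquad w_c\leq\eps^2\lambda_c,\qquad\lambda(C)\leq2k .
\end{equation}

A \emph{cut} $\omega=(i,\xi)$ has the two sides $\{y:y_i\leq\xi\}$ and $\{y:y_i>\xi\}$. It \emph{separates} two points if they lie on different sides. Let $n_c(\omega)$ be the number of points of $X_c$ that $\omega$ separates from $c$. This count always refers to the whole cluster $X_c$, wherever in the tree the cut is made.

For a point $m\in\bbR^d$, define a measure $\mu_m$ on cuts by
$$\int g\,d\mu_m=\sum_{i=1}^d\int_{-\infty}^{\infty}g(i,\xi)\cdot2|\xi-m_i|\,d\xi .$$
The integral of $2|\xi-m_i|$ over an interval of length $\ell$ is at least $\ell^2/2$, and it equals $\ell^2$ if $m_i$ is an endpoint. Summing over coordinates, we get for all $a,b,m\in\bbR^d$ and $c\in C$,
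\begin{equation}\label{eq:measure}
\mu_m\{\omega\text{ separates }a\text{ and }b\}\geq\tfrac12\|a-b\|_2^2
\qquad\text{and}\qquad
\int n_c\,d\mu_c=w_c .
\end{equation}

A \emph{scale} is a number $D=2^j$ with $j\in\mathbb Z$. Sums over $D$ range over all scales.

\section{Algorithm}\label{sec:alg}

The algorithm works from the root down. Every node holds a set of centers $S\subseteq C$, and the root holds $C$. If $|S|\geq2$, the \emph{scale of $S$} is the scale $\Delta$ with $\Delta/2<\diam(S)\leq\Delta$.

\begin{definition}
Let $S$ have scale $\Delta$. A cut $\omega$ \emph{shares} a center $c\in S$ if
$$\Delta^2\,n_c(\omega)\geq\lambda_c .$$
It \emph{splits} two centers of $S$ if it separates them and shares neither. It is \emph{proper} if it splits some pair of centers of $S$. We denote the set of proper cuts by $\Omega_S$.
\end{definition}

\begin{figure}[ht]
\begin{mdframed}
\textbf{Function Build}

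\smallskip
\noindent\textbf{Input:} a nonempty set of centers $S\subseteq C$\\
\textbf{Output:} a threshold tree whose leaves are labeled with centers from $S$
\begin{itemize}
\item If $S=\{c\}$, return a leaf labeled $c$.
\item Compute the weighted centroid $m=\sum_{c\in S}\lambda_c\,c/\lambda(S)$.
\item Draw a cut $\omega=(i,\xi)$ from $\Omega_S$ with probability proportional to $\mu_m$. Let
\begin{align*}
\Left&=\{c\in S: c_i\leq\xi\text{ or }\omega\text{ shares }c\};\\
\Right&=\{c\in S: c_i>\xi\text{ or }\omega\text{ shares }c\}.
\end{align*}
\item Return the tree with root cut $\omega$ and subtrees $\mathrm{Build}(\Left)$ and $\mathrm{Build}(\Right)$.
\end{itemize}
\end{mdframed}
\caption{Function Build}\label{fig:build}
\end{figure}

\noindent\textbf{Algorithm.} Run $\mathrm{Build}(C)$, shown in Figure~\ref{fig:build}. Start over as soon as the tree has more than $(1+\delta)k$ leaves, or if the finished tree costs more than $3\delta k$.

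\medskip

The set $\Omega_S$ has finite measure, since proper cuts meet the bounding box of $S$. Lemma~\ref{lem:split} shows that its measure is positive, so the random cut is well defined. The two centers of a split pair go to different children, and neither goes to both. Hence $\Left$ and $\Right$ are nonempty proper subsets of $S$, and the recursion terminates. A shared center may lie outside the cell of a node that holds it; this does not affect the analysis.

\section{Proof Overview}\label{sec:overview}

A cut can harm a center $c$ in two ways. If it shares $c$, we get an extra leaf, for which we pay $\lambda_c$. Otherwise, up to $n_c(\omega)$ points lose their center, and we pay $\Delta^2$ for each. The sharing rule picks the smaller of the two payments. We record this payment unless it is a negligible fraction of $\lambda_c$.

\begin{definition}
Let $\varphi(z)=0$ for $z\leq\eps/k$, and $\varphi(z)=\min\{z,1\}$ for $z>\eps/k$. For a center $c$ and a scale $D$, let
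$$f_{c,D}(\omega)=\varphi\big(D^2n_c(\omega)/\lambda_c\big).$$
The \emph{charge} of a node that holds a set $S$ of scale $\Delta$ and uses the cut $\omega$ is
$$\charge(S,\omega)=\sum_{c\in S}\lambda_c\,f_{c,\Delta}(\omega).$$
\end{definition}

Note that $f_{c,\Delta}(\omega)=1$ exactly when $\omega$ shares $c$. Our main technical statement concerns one uninterrupted run of Build.

\begin{theorem}\label{thm:charge}
The expected total charge of the internal nodes of $\mathrm{Build}(C)$ is at most $\delta k/2$.
\end{theorem}

In Section~\ref{sec:leaves-cost}, we derive Theorem~\ref{thm:main} from this bound by direct counting. In Section~\ref{sec:charge}, we prove Theorem~\ref{thm:charge}. The idea is to divide the integral $\int f_{c,\Delta}\,d\mu_m$ into two parts. The first part is $O(\eps)\|c-m\|_2^2$. Summed over the centers, it is proportional to the variance of $S$, which is also the rate at which cuts reduce $\ln\lambda(S)$. The second part has the form $e_c(\Delta)\Delta^2$, where the coefficients $e_c(D)$ do not depend on the node and add up to $O(\eps)$ over \emph{all} scales. Here $\Delta^2$ is, up to a constant, the rate at which cuts reduce the logarithm of the number of far pairs in $S$. Both logarithms are $O(\log k)$, so the total charge is $O(\eps\log k)\,\lambda(C)$.

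\section{Number of Leaves and Approximation Factor}\label{sec:leaves-cost}

\begin{lemma}\label{lem:count}
If the total charge of a tree $\calT$ returned by $\mathrm{Build}(C)$ is at most $\delta k$, then $\calT$ has at most $(1+\delta)k$ leaves and $\cost(X,\calT)\leq3\delta k$. The bound on the leaves also holds for partially built trees.
\end{lemma}

\begin{proof}
Consider the sum of $|S|$ over the current leaves as the tree grows. It starts at $k$ and increases by one each time a center $c$ is shared. Each such event is charged $\lambda_c\geq1$. So there are at most $k+\delta k$ leaves, and fewer than $2k$ internal nodes.

Now take a point $x\in X_c$ with $\calT(x)\neq c$. Consider the last node on the path of $x$ that holds $c$, and let $S$, $\Delta$, and $\omega$ be its set, scale, and cut. We say that $x$ is \emph{lost} at this node. Both $c$ and $\calT(x)$ belong to $S$, so
$$\|x-\calT(x)\|_2^2\leq2\|x-c\|_2^2+2\Delta^2 .$$
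The cut $\omega$ separates $x$ from $c$, so at most $n_c(\omega)$ points of $X_c$ are lost at this node. Moreover, $\omega$ does not share $c$, so
$$\Delta^2n_c(\omega)\leq\lambda_c\big(f_{c,\Delta}(\omega)+\eps/k\big).$$
Since $\lambda(S)\leq2k$, the terms $\Delta^2$ of all points lost at the node add up to at most $\charge(S,\omega)+2\eps$. Summing over the internal nodes and using~\eqref{eq:normalize}, we get
\[
\cost(X,\calT)\leq2\eps^2k+2(\delta k+2k\cdot2\eps)\leq3\delta k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tree returned by the algorithm has at most $(1+\delta)k$ leaves. By~\eqref{eq:normalize}, its cost is at most
$$3\delta k\leq\frac{12\delta}{\eps^2}\cost(X,C)=O(\nicefrac{1}{\delta}\cdot\log^2k)\cdot\cost(X,C).$$
By Theorem~\ref{thm:charge}, Markov's inequality, and Lemma~\ref{lem:count}, each attempt succeeds with probability at least $1/2$. An attempt makes at most $2k$ cuts. The coordinates of the points and centers divide the relevant thresholds into at most $d(|X|+k)$ intervals, and all cuts in one interval act identically on $X\cup C$. To draw a cut, it suffices to list the intervals of proper cuts and choose one with probability proportional to its measure. Thus each attempt takes polynomial time.
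\end{proof}

\section{Expected Charge}\label{sec:charge}

It remains to prove Theorem~\ref{thm:charge}. We rely on the following estimate for a single cluster, whose proof is in Section~\ref{sec:scales}.

\begin{lemma}\label{lem:scales}
For every $c\in C$, there are numbers $e_c(D)\geq0$ with $\sum_De_c(D)\leq5\eps$ such that, for every scale $D$ and every $m\in\bbR^d$,
$$\int f_{c,D}\,d\mu_m\leq8\eps\|c-m\|_2^2+e_c(D)\,D^2 .$$
\end{lemma}

\subsection{Splitting Pairs of Centers}

Fix a set $S$ of at least two centers, with scale $\Delta$ and weighted centroid $m$. For $c\in S$, let $q_c=\int f_{c,\Delta}\,d\mu_m$.

\begin{lemma}\label{lem:split}
For all $a,b\in S$, we have
$$\mu_m\{\omega\text{ splits }a\text{ and }b\}\geq\tfrac12\|a-b\|_2^2-q_a-q_b .$$
If $\|a-b\|_2>\Delta/2$, then this measure is at least $\Delta^2/10$. In particular, $\mu_m(\Omega_S)>0$.
\end{lemma}

\begin{proof}
The cuts that share $c$ have measure at most $q_c$, so the first bound follows from~\eqref{eq:measure}. Since $m$ lies in the convex hull of $S$, we have $\|c-m\|_2\leq\Delta$, and Lemma~\ref{lem:scales} gives $q_c\leq13\eps\Delta^2$. The second bound follows because $1/8-26\eps\geq1/10$. It applies to at least one pair, as $\diam(S)>\Delta/2$.
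\end{proof}

\subsection{The Potential}\label{sec:potential}

For a nonempty set $S\subseteq C$, let $P_D(S)$ be the number of unordered pairs in $S$ at distance greater than $D/2$. Define
$$\psi_c(S)=24\eps\ln\lambda(S)+60\sum_De_c(D)\ln\big(1+P_D(S)\big),
\qquad
\Phi(S)=\sum_{c\in S}\lambda_c\,\psi_c(S).$$
All the logarithms lie in $[0,2\ln k]$, and none of them increases when $S$ shrinks. Therefore,
\begin{equation}\label{eq:psi}
0\leq\psi_c(S)\leq(24\eps+300\eps)\cdot2\ln k\leq\delta/4
\qquad\text{and}\qquad
\Phi(C)\leq\delta k/2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $|S|\geq2$, and let $\omega$ be the first cut drawn by $\mathrm{Build}(S)$. Then
$$\E\big[\charge(S,\omega)+\Phi(\Left)+\Phi(\Right)\big]\leq\Phi(S).$$
\end{lemma}

\begin{proof}
For a proper cut $\omega=(i,\xi)$ and $c\in S$, let $S_c=\Left$ if $c_i\leq\xi$, and $S_c=\Right$ otherwise. Put
$$\gain(\omega)=\sum_{c\in S}\lambda_c\big(\psi_c(S)-\psi_c(S_c)\big).$$
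A shared center $c$ also appears in the other child. By~\eqref{eq:psi}, it contributes at most $\lambda_c$ to the potential there, and these contributions total at most $\charge(S,\omega)$. Hence,
$$\charge(S,\omega)+\Phi(\Left)+\Phi(\Right)\leq\Phi(S)+2\charge(S,\omega)-\gain(\omega).$$
Let
$$Q=\sum_{c\in S}\lambda_cq_c,\qquad V=\sum_{c\in S}\lambda_c\|c-m\|_2^2,\qquad U=\sum_{c\in S}\lambda_c\,e_c(\Delta)\,\Delta^2 .$$
Then $\int_{\Omega_S}\charge(S,\omega)\,d\mu_m\leq Q$, and $Q\leq8\eps V+U$ by Lemma~\ref{lem:scales}. It suffices to show that $\int_{\Omega_S}\gain\,d\mu_m\geq2Q$. We bound the decrease of two of the logarithms, using the inequality $\ln u-\ln v\geq(u-v)/u$.

First, if $\omega$ splits $b$ and $c$, then $\omega\in\Omega_S$ and $b\notin S_c$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:gain-weight}
\sum_{c\in S}\lambda_c\int_{\Omega_S}\ln\frac{\lambda(S)}{\lambda(S_c)}\,d\mu_m
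\geq\sum_{b\in S}\sum_{c\in S}\frac{\lambda_b\lambda_c}{\lambda(S)}\Big(\tfrac12\|b-c\|_2^2-q_b-q_c\Big)=V-2Q .
\end{equation}
The last step is the variance identity $\sum_b\sum_c\lambda_b\lambda_c\|b-c\|_2^2=2\lambda(S)V$.

Second, a pair that is split is contained in neither child. By Lemma~\ref{lem:split}, each of the $P_\Delta(S)\geq1$ pairs at distance greater than $\Delta/2$ is split by cuts of measure at least $\Delta^2/10$. So for every $c\in S$,
\begin{equation}\label{eq:gain-pairs}
\int_{\Omega_S}\ln\frac{1+P_\Delta(S)}{1+P_\Delta(S_c)}\,d\mu_m
\geq\frac{P_\Delta(S)}{1+P_\Delta(S)}\cdot\frac{\Delta^2}{10}\geq\frac{\Delta^2}{20}.
\end{equation}

The scales $D\neq\Delta$ contribute nonnegative terms to the gain. Thus, \eqref{eq:gain-weight} and~\eqref{eq:gain-pairs} give
\[
\int_{\Omega_S}\gain\,d\mu_m\geq24\eps(V-2Q)+3U=3(8\eps V+U)-48\eps Q\geq2Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charge}]
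We show by induction on $|S|$ that the expected total charge of $\mathrm{Build}(S)$ is at most $\Phi(S)$. If $|S|=1$, there is no charge and $\Phi(S)\geq0$. Otherwise, $\Left$ and $\Right$ are smaller than $S$, and the inductive step is Lemma~\ref{lem:step}. Finally, $\Phi(C)\leq\delta k/2$ by~\eqref{eq:psi}.
\end{proof}

\noindent\textbf{Remark (derandomization):} Instead of sampling, evaluate $\charge(S,\omega)+\Phi(\Left)+\Phi(\Right)$ to within $\pm\delta/16$ for one cut in each interval of proper cuts, and take the best. By Lemma~\ref{lem:step}, the total charge after $t\leq2k$ cuts is at most $\Phi(C)+t\delta/8\leq\delta k$. By Lemma~\ref{lem:count}, the construction ends after fewer than $2k$ cuts, and the tree meets both bounds. The evaluation takes time polynomial in the input length. Indeed, $e_c(D)$, defined in~\eqref{eq:def-e} below, is an explicit sum over the intervals. Only polynomially many scales matter, since $e_c(D)=0$ if $D^2|X|\leq\eps/k$, and $P_D(S)=0$ if $D\geq2\diam(C)$.

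\subsection{Proof of Lemma~\ref{lem:scales}}\label{sec:scales}

\begin{proof}
We first pass from $\mu_m$ to $\mu_c$. Write $f=f_{c,D}$. For a cut $(i,\xi)$ with $\xi\neq c_i$, let $s=|\xi-c_i|$ and $\sigma=|c_i-m_i|$. Either $f\leq(\eps\sigma/s)^2$, or $\sigma<s\sqrt f/\eps$. Since $0\leq f\leq1$, in both cases
$$|\xi-m_i|\,f\leq\sigma f+sf\leq\sigma\min\big\{1,(\eps\sigma/s)^2\big\}+s\big(f+f^{3/2}/\eps\big).$$
The integral of the minimum over $\xi\in\bbR$ equals $4\eps\sigma$. Multiplying by $2$, integrating over $\xi$, and summing over $i$, we obtain
$$\int f\,d\mu_m\leq8\eps\|c-m\|_2^2+\int\big(f+f^{3/2}/\eps\big)\,d\mu_c .$$
This is the required inequality with
\begin{equation}\label{eq:def-e}
e_c(D)=\frac1{D^2}\int\Big(f_{c,D}+f_{c,D}^{3/2}/\eps\Big)\,d\mu_c ,
\end{equation}
which does not depend on $m$.

We now sum over the scales. Fix a cut $\omega$ with $n_c(\omega)>0$; other cuts contribute nothing. As $D$ runs over the scales, $z=D^2n_c(\omega)/\lambda_c$ runs over a geometric progression with ratio $4$. Over this progression,
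\begin{align*}
\sum_z\frac{\varphi(z)+\varphi(z)^{3/2}/\eps}{z}
&=\sum_{z\geq1}\frac{1+1/\eps}{z}+\sum_{\eps/k<z<1}\Big(1+\frac{\sqrt z}{\eps}\Big)\\
&\leq\frac43\Big(1+\frac1\eps\Big)+\Big(1+\log_4\frac k\eps\Big)+\frac2\eps\;\leq\;\frac5\eps .
\end{align*}
Here we used that $\log_4(k/\eps)\leq1/\eps$, which holds because both $k$ and $1/\eps$ are at most $2^{1/\eps}$. Since $1/D^2=n_c(\omega)/(\lambda_cz)$, we conclude from~\eqref{eq:measure} and~\eqref{eq:prices} that
\[
\sum_De_c(D)\leq\frac5{\eps\lambda_c}\int n_c\,d\mu_c=\frac{5w_c}{\eps\lambda_c}\leq5\eps.\qedhere
\]
\end{proof}

\end{document}
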